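\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Assumption}{Assumption}[section]
\newtheorem{Remark}{Remark}[section]
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\A}{\mathbb A}
\newcommand{\E}{\mathbb E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cR}{\mathcal R}
\newcommand{\cG}{\mathcal G}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\kS}{k^{\mathrm{NCSI}}}
\newcommand{\kB}{k^{\mathrm{BD}}}

\title{On the Value of Causal/Anti-Causal Coupling in Kernels\\ for Regularized Non-Causal System Identification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The non-causal simulation-induced (NCSI) kernel of Fang and Chen correlates the causal and anti-causal parts of an impulse response. We ask what this coupling is worth, by comparing the kernel with its own block-diagonal part as the sample size $N$ tends to infinity. We assume a generic rational nominal model, a two-sided exponential uncertainty, white Gaussian noise of variance $\sigma^2$, and an input whose sample covariances converge polynomially fast to those of a continuous positive spectrum. The answer is governed by the zeros of the nominal model in an annulus, each of which has an explicit weight $\tau\in(0,1)$. For systems drawn from the kernel, the coupling lowers the mean square prediction error by $\sigma^2/N$ times the sum of the weights, up to an explicit zero-mean oscillation. For a fixed system in the block-diagonal function space that lacks one of these zeros, the coupling raises the error under fixed regularization from order $\log N/N$ to at least order $N^{\tau-1}$. If the zeros are uncertain, with a smooth prior of small width $\delta$, no estimator gains asymptotically more than $O(\delta)\sigma^2/N$. We also prove a sharp trade-off between gain and loss for every exponentially stable kernel whose coupling has finite rank.
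\end{abstract}

\section{Introduction}

The kernel-based regularization method (KRM) estimates an impulse response by penalized least squares, with a penalty that expresses prior knowledge through a kernel \cite{COL12,PDCDL14}. Most kernels have been designed for causal systems, e.g., \cite{COL12,CHEN18}. Non-causal impulse responses appear in feedforward control of non-minimum phase plants \cite{BO20} and in identification from band-limited inputs \cite{GRH21}. They require a decision with no causal counterpart, namely how to correlate the coefficients at $t\ge0$ with those at $t<0$.

The block-diagonal kernel of \cite{BO20} leaves the two parts uncorrelated. Fang and Chen \cite{FC23} instead pass non-stationary white noise through a non-causal nominal model. They prove that the resulting non-causal simulation-induced (NCSI) kernel is stable and semiseparable plus diagonal, and they attribute part of its advantage in simulations to its off-diagonal blocks, which can be negative \cite[Fig.~4]{FC23}. To our knowledge, the effect of these blocks has not been quantified. Asymptotic analyses with a fixed number of coefficients, e.g., \cite{MCL18}, cannot detect the effect found below, which occurs at lags of order $\log N$. The rate analysis of \cite{PS22} concerns causal kernels.

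In this paper, we compare the NCSI kernel with the kernel obtained by deleting its off-diagonal blocks. Under Assumption~\ref{as:data} on the data and Assumption~\ref{as:model} on the nominal model, the comparison is decided by the zeros $z_j$ of the nominal model in an annulus, through explicit weights $\tau(z_j)\in(0,1)$. Our contributions, all asymptotic in $N$, are as follows:
\begin{enumerate}
\item[(i)] for systems drawn from the NCSI kernel, we compute the gain from the coupling up to $o(1/N)$; apart from a zero-mean oscillation, it is $\sum_j\tau(z_j)\sigma^2/N$;
\item[(ii)] for a fixed system in the function space of the block-diagonal kernel, we find the exact order of the error; a missing zero costs a power of $N$ under fixed regularization, and an explicit constant factor under the best regularization in a polynomial range;
\item[(iii)] if the zeros have a smooth prior of small width $\delta$, we show that the block-diagonal kernel is within $O(\delta)\sigma^2/N$ of the best of all estimators;
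\item[(iv)] we show that a gain forces a polynomial loss for every exponentially stable kernel with finite-rank coupling, and that NCSI kernels attain the resulting bound.
\end{enumerate}

The proofs use several existing ideas. The function space behind the NCSI kernel is the Hardy space of an annulus \cite{Sarason65}. Conditioning the Szeg\H{o} kernel of an annulus on a zero changes its weight parameter \cite{MS94,KS22}, and this is the closest antecedent we know of the eigenvalue shift behind (i). Lemma~\ref{le:krein} is a form of a theorem of M.~G.~Krein \cite{GK69}, and Lemma~\ref{le:parf} is of the type obtained by Parfenov \cite{Parfenov82}; we include short proofs of both. That a finite-rank change between equivalent kernels is asymptotically harmless parallels \cite{Stein88}. The lower bound in (iii) is a van Trees argument \cite{GL95}.

Section~\ref{se:back} gives the setting and the questions, Section~\ref{se:main} the results, and Section~\ref{se:ex} an example. Section~\ref{se:con} concludes. All proofs are in the appendix.

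\section{Background and Problem Statement}\label{se:back}

We identify a real sequence $f$ on $\Z$ with its transfer function $F(z)=\sum_tf(t)z^{-t}$, so that products are convolutions, and we apply norms to either. We write $a\asymp b$ if $a/b$ is bounded above and away from zero, and $k'\preceq k$ if $k-k'$ is positive semidefinite.

\subsection{Non-Causal System Identification}

The data are
\[
y(t)=\sum_{i\in\Z}g^0(i)u(t-i)+v(t),\qquad t=1,\dots,N,
\]
and $G$ denotes the transfer function of the unknown impulse response $g^0$.

\begin{Assumption}\label{as:data}
The noise $v(t)$ is i.i.d.\ $\mathcal N(0,\sigma^2)$ with $\sigma>0$. The input is a known deterministic sequence on $\Z$. There are constants $C,\alpha>0$ and a continuous, even, strictly positive spectrum $\Phi$, with Fourier coefficients $\phi(i)$, such that for all $N\geq1$ and $i,j\in\Z$,
\begin{equation}\label{eq:input}
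\Big|\frac1N\sum_{t=1}^Nu(t-i)u(t-j)-\phi(i-j)\Big|\le CN^{-\alpha}(1+|i|)(1+|j|).
\end{equation}
\end{Assumption}

Almost every realization of a zero-mean stationary Gaussian process with such a spectrum satisfies \eqref{eq:input} with $\alpha=1/4$. Indeed, the left side has eighth moment $O(N^{-4})$ uniformly in $i,j$, and the Borel--Cantelli lemma applies.

We measure errors in the prediction norm
\[
\|f\|_\Phi^2=\frac1{2\pi}\int_{-\pi}^{\pi}|F(e^{i\omega})|^2\Phi(\omega)\,d\omega,
\]
which is equivalent to the $\ell_2$ norm $\|f\|_2$. In the experiments of \cite{FC23}, $G=1/P$ for a plant $P$ and $\Phi=|P|^2$. Then $\|\hat g-g^0\|_\Phi^2$ is the mean square tracking error for a white reference signal.

\subsection{Kernel-Based Regularization Method}

Call a kernel $k$ on $\Z$ \emph{exponentially stable} if $k(t,t)\le C\rho^{2|t|}$ for some $\rho<1$. Let $\cH_k$ be its reproducing kernel Hilbert space (RKHS), with norm $\|\cdot\|_k$. Put $(\Psi f)_t=\sum_if(i)u(t-i)$ for $t=1,\dots,N$. The KRM estimate with regularization parameter $\gamma>0$ is
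\[
\hat g=\operatorname*{argmin}_{f\in\cH_k}\ |y-\Psi f|^2+\gamma\|f\|_k^2 .
\]
For a fixed system, its risk is $\cR_N(k,\gamma\,|\,g^0)=\E\|\hat g-g^0\|_\Phi^2$. We write $\cR_N(k\,|\,k')$ for the average of $\cR_N(k,\sigma^2\,|\,g^0)$ over a random $g^0$ with mean zero and covariance $k'$, the input being held fixed.

The NCSI kernel \cite[eqs.~(13), (16b)]{FC23} is
\begin{equation}\label{eq:ncsi}
\kS(t,s)=\sum_{i\in\Z}b^2(i)g_0(t-i)g_0(s-i),\qquad
b(t)=\begin{cases}\sigma_c\lambda_c^{t/2},&t>0,\\ \sigma_0,&t=0,\\ \sigma_a\lambda_a^{-t/2},&t<0,\end{cases}
\end{equation}
where $0<\lambda_c,\lambda_a<1$ and $g_0$ is the stable two-sided impulse response of a nominal model $G_0$. It is the covariance of $G_0H$, where the $h(t)$ are independent $\mathcal N(0,b^2(t))$. The NCSI-FO, NCSI-DC and NCSI-TC kernels of \cite{FC23} all have this form. Put
\[
r_c=\lambda_c^{1/2},\qquad r_a=\lambda_a^{-1/2},\qquad \A=\{z:r_c<|z|<r_a\},\qquad
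\kappa=\frac1{\log(1/\lambda_c)}+\frac1{\log(1/\lambda_a)}.
\]

\begin{Assumption}\label{as:model}
We have $\sigma_c,\sigma_0,\sigma_a>0$, and $G_0$ is a real rational function with no zero or pole on the circles $|z|=r_c$, $|z|=1$ and $|z|=r_a$.
\end{Assumption}

Multiple zeros, and poles inside $\A$, are allowed.

\subsection{Problem Statement}

For a kernel $k$, let $\kB(t,s)=k(t,s)$ if $t,s\ge0$ or $t,s<0$, and let $\kB(t,s)=0$ otherwise. We call the deleted block $(k(t,s))_{t\ge0>s}$ the \emph{coupling}. Its gain, in units of $\sigma^2/N$, and the logarithmic mean of this gain are
\[
\Gamma_N(k)=\frac N{\sigma^2}\big[\cR_N(\kB\,|\,k)-\cR_N(k\,|\,k)\big],\qquad
\bar\Gamma(k)=\liminf_{N\to\infty}\frac1{\log N}\sum_{n=1}^N\frac{\Gamma_n(k)}n .
\]
We address three questions:
\begin{enumerate}
\item[1)] how large is the gain of the NCSI kernel, and which feature of $G_0$ produces it;
\item[2)] what happens when that feature is wrong, or is known only approximately;
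\item[3)] can another semiseparable kernel obtain the same gain at a lower price.
\end{enumerate}

\section{The Value of the Coupling}\label{se:main}

In Sections~\ref{se:zeros}--\ref{se:unc}, Assumptions~\ref{as:data} and~\ref{as:model} are in force, and $\kB$ is the block-diagonal part of $\kS$.

\subsection{Zeros in the Annulus}\label{se:zeros}

Let $z_1,\dots,z_m$ be the zeros of $G_0$ in $\A$, repeated according to multiplicity. Put
\[
Z(z)=\prod_{j=1}^m(z-z_j),\qquad U=G_0/Z,\qquad
\cH_0=\Big\{h:\ \|h\|_0^2=\sum_th(t)^2/b^2(t)<\infty\Big\}.
\]

\begin{Proposition}\label{pr:space}
The RKHS of $\kB$ is $U\cH_0$. It contains every real rational function without poles in the closure of $\A$. The RKHS of $\kS$ consists of the elements of $U\cH_0$ that vanish at $z_1,\dots,z_m$, with multiplicity. The rank of the coupling is at most the McMillan degree of $G_0$.
\end{Proposition}

The coupling therefore forces every estimate to vanish at the $z_j$. The strength of such a constraint is measured by
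\begin{equation}\label{eq:tau}
\tau(z)=\begin{cases}1-\log|z|/\log r_c,&r_c<|z|\le1,\\ 1-\log|z|/\log r_a,&1\le|z|<r_a,\end{cases}
\end{equation}
which equals one on the unit circle and tends to zero at the boundary of $\A$.

\subsection{The Gain from Correct Zeros}

Let $\cG(w)=\exp\frac1{2\pi}\int_{-\pi}^\pi\log w\,d\omega$ be the geometric mean of a function on the unit circle. Define
\[
x_c=\sigma_c^2\cG(\Phi|G_0|^2),\quad x_a=\sigma_a^2\cG(\Phi|G_0|^2),\quad
\xi_c=\prod_{|z_j|<1}|z_j|^2,\quad \xi_a=\lambda_a^{-m}\prod_{|z_j|>1}|z_j|^{-2},
\]
and
\[
\psi_\lambda(x)=\frac{2\pi}L\sum_{l\ge1}\frac{\sin(2\pi l\log(x)/L)}{\sinh(2\pi^2l/L)},\qquad L=\log(1/\lambda).
\]

\begin{Theorem}\label{th:gain}
Both $\cR_N(\kS\,|\,\kS)$ and $\cR_N(\kB\,|\,\kS)$ equal $\sigma^2(\kappa\log N+O(1))/N$. With $M=N/\sigma^2$,
\begin{equation}\label{eq:gain}
\Gamma_N(\kS)=\sum_{j=1}^m\tau(z_j)+\sum_{\bullet\in\{c,a\}}\big[\psi_{\lambda_\bullet}(Mx_\bullet\xi_\bullet)-\psi_{\lambda_\bullet}(Mx_\bullet)\big]+o(1).
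\end{equation}
In particular, $\bar\Gamma(\kS)=\sum_j\tau(z_j)$, and $\Gamma_N(\kS)\to0$ if and only if $G_0$ has no zero in $\A$.
\end{Theorem}

\begin{Remark}
The oscillation in \eqref{eq:gain} is tiny for usual decay rates, since $|\psi_\lambda|<10^{-11}$ for $\lambda\ge1/2$. The mean gain does not depend on the poles of $G_0$, on $\sigma_c,\sigma_0,\sigma_a$, or on the input spectrum.
\end{Remark}

\subsection{The Loss from False Zeros}

Now fix a system $G\in U\cH_0$. Call a zero $\zeta\in\A$ of $G_0$ \emph{false} if $G/G_0$ has a pole at $\zeta$, and let $\ell_\zeta\ge1$ be the order of that pole. A simple zero is false exactly when $G(\zeta)\ne0$.

\begin{Theorem}\label{th:loss}
Let $G\in U\cH_0$.
\begin{enumerate}
\item[(a)] For fixed $\gamma>0$, $\cR_N(\kB,\gamma\,|\,g^0)=\sigma^2(\kappa\log N+O(1))/N$. The same holds for $\kS$ if no zero is false.
\item[(b)] If some zero is false, then for fixed $\gamma>0$,
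\[
\cR_N(\kS,\gamma\,|\,g^0)\asymp\sum_{\zeta\ \mathrm{false}}N^{\tau(\zeta)-1}(\log N)^{2\ell_\zeta-2}.
\]
\item[(c)] If some zero is false, let $\tau^*=\max_{\zeta\ \mathrm{false}}\tau(\zeta)$. For every $\nu>\tau^*/(1-\tau^*)$,
\[
\inf_{\gamma\ge N^{-\nu}}\cR_N(\kS,\gamma\,|\,g^0)=\frac{1+o(1)}{1-\tau^*}\cdot\frac{\kappa\sigma^2\log N}N .
\]
\end{enumerate}
\end{Theorem}

Thus the same number $\tau$ is the gain when a zero is correct and the exponent of the loss when it is false. Changing $\gamma$ amounts to rescaling the kernel. Part (c) shows that rescaling restores the rate, but not the leading constant.

\subsection{Uncertain Zeros}\label{se:unc}

One may hope to keep the gain and avoid the loss by estimating the zeros from the data. To examine this, let $m\ge1$ and put $Z_\theta(z)=Z(z)+\sum_{i=0}^{m-1}\theta_iz^i$ for $\theta\in\R^m$. Let the true system be
\begin{equation}\label{eq:hier}
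G=UZ_\theta H,
\end{equation}
where $\theta$ is random and independent of the variables $h(t)\sim\mathcal N(0,b^2(t))$. Given $\theta$, the system is drawn from the NCSI kernel with nominal model $UZ_\theta$. Let $\bar k$ be the covariance of \eqref{eq:hier}. The kernel $\kB$ is still the one built from $\theta=0$.

\begin{Theorem}\label{th:adapt}
There are $\delta_0,C>0$, depending only on $G_0$, $b$ and $\Phi$, with the following property. Let $0<\delta\le\delta_0$, and let $\theta$ have a density $\varpi^2$, where $\varpi\in C^1(\R^m)$ vanishes for $|\theta|\ge\delta$. Then
\[
\limsup_{N\to\infty}\frac N{\sigma^2}\Big[\cR_N(\kB\,|\,\bar k)-\inf_{\hat g}\E\|\hat g-g^0\|_\Phi^2\Big]\le C\delta,
\]
where the infimum is over all measurable functions $\hat g$ of the data.
\end{Theorem}

\begin{Remark}
The infimum includes the NCSI estimate with hyper-parameters tuned by empirical Bayes, as in \cite{FC23}. The attainable asymptotic gain is therefore discontinuous in $\delta$. Its mean is $\sum_j\tau(z_j)$ when the zeros are known exactly, but it tends to zero as $\delta\downarrow0$.
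\end{Remark}

\subsection{General Kernels with Finite-Rank Coupling}

The trade-off is not peculiar to the NCSI construction. An extended $p$-semiseparable plus diagonal kernel \cite[Definition~3.1]{FC23} has a coupling of rank at most $p$, so the next result covers all exponentially stable kernels of that type.

\begin{Theorem}\label{th:general}
Let Assumption~\ref{as:data} hold. Let $k$ be an exponentially stable kernel whose coupling has rank at most $p$, where $1\le p<\infty$. For every $\beta$ with $0<\beta<\bar\Gamma(k)/p$, there is a system $g^0\in\cH_{\kB}$ such that
\[
\limsup_{N\to\infty}N^{1-\beta}\,\cR_N(k,\sigma^2\,|\,g^0)=\infty,\qquad\text{whereas}\qquad \cR_N(\kB,\sigma^2\,|\,g^0)=O(\log N/N).
\]
The threshold $\bar\Gamma(k)/p$ is sharp. For every $p$ and every $\tau\in(0,1)$, some NCSI kernel $k$ with coupling of rank at most $p$ has $\bar\Gamma(k)=p\tau$ and $\cR_N(k,\sigma^2\,|\,g^0)=O(N^{\tau-1})$ for all $g^0\in\cH_{\kB}$.
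\end{Theorem}

\section{An Example and Take-home Messages}\label{se:ex}

Consider the NCSI-TC kernel displayed in \cite[Fig.~4]{FC23}. It has $\lambda_c=0.9$, $\lambda_a=0.8$ and
\[
G_0(z)=\frac1{1-0.8z}+c_c\frac{0.9}{z-0.9},\qquad c_c=-1.
\]
The annulus is approximately $0.949<|z|<1.118$. The numerator of $G_0$ is $1.72z-1.8$, so there is one zero in $\A$, with
\[
z_1=\frac{45}{43},\qquad\tau(z_1)=1-\frac{2\log(45/43)}{\log(5/4)}\approx0.593 .
\]
For systems drawn from this kernel, the coupling asymptotically saves about $0.593\,\sigma^2/N$.

Now let $G=1/P$, where $P$ is any stable rational plant with no zeros in the closed annulus. Since $|z_1|>1$, the point $z_1$ is not a pole of $P$, and the zero is false. For fixed $\gamma$, the risk of the NCSI-TC kernel has order $N^{\tau(z_1)-1}\approx N^{-0.407}$, while that of its block-diagonal part has order $\log N/N$. Even if the NCSI-TC kernel is given the best $\gamma\ge N^{-2}$, the ratio of the two risks tends to $1/(1-\tau(z_1))\approx2.45$. The zero is simple, so this behaviour persists, with nearby constants, on an open set of hyper-parameters.

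With $c_c=+1$, the numerator is $0.28z$ and there is no zero in $\A$. The coupling is still nonzero, but its gain tends to zero and it causes no loss of rate. The sign singled out in \cite{FC23} thus matters here because it moves a zero into the annulus.

The results suggest the following for large samples:
\begin{itemize}
\item after tuning an NCSI kernel, compute the zeros of its nominal model, because those in $\A$ are hard constraints on the estimate;
\item keep such a zero if it is known exactly;
\item otherwise remove the constraint, for instance by deleting the coupling.
\end{itemize}

\section{Conclusion}\label{se:con}

Under Assumptions~\ref{as:data} and~\ref{as:model}, the asymptotic value of the coupling in the NCSI kernel comes from the zeros of the nominal model in an annulus. One weight per zero gives both the gain when the zero is correct and the loss when it is false, and the gain disappears under a small smooth uncertainty about the zeros. These results concern the untruncated estimator as $N\to\infty$, and they compare a kernel with its own block-diagonal part. They do not contradict the finite-sample advantages over other kernels reported in \cite{FC23}. We have not determined the risk for a fixed system when all hyper-parameters are tuned together.

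\appendix
\section{Appendix}
\numberwithin{equation}{section}

Kernels are identified with their matrices. We write $\mathsf L(w)$ for the convolution operator on $\ell_2(\Z)$ with symbol $w$, and $\mathsf T(w)$ for the corresponding one-sided Toeplitz operator. Let $\mathbf b=\operatorname{diag}(b(t))$, so that $\kS=\mathsf L(G_0)\mathbf b^2\mathsf L(G_0)^*$. The projections onto $t\ge0$ and $t<0$ are $\Pi_c$ and $\Pi_a$. Every kernel satisfies $k\preceq2\kB$, because $2\kB-k=(\Pi_c-\Pi_a)k(\Pi_c-\Pi_a)$. Positive constants $C,c$ may change from line to line.

\subsection{Proof of Proposition \ref{pr:space}}

By Parseval's identity, $\cH_0$ consists of the real Laurent series that are analytic in $\A$ and have bounded $L^2$ means on the circles $|z|=r$, $r_c<r<r_a$. The supremum of these means is an equivalent norm. Hence a real rational function without poles in the closure of $\A$ belongs to $\cH_0$ and multiplies it boundedly.

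Every $F\in\cH_0$ has a unique decomposition
\begin{equation}\label{eq:div}
F=ZQ+S,\qquad Q\in\cH_0,\quad S\text{ a polynomial of degree less than }m,
\end{equation}
where $S$ is the Hermite interpolant of $F$ at the $z_j$. Let $|S|$ be the Euclidean norm of its coefficients. By the open mapping theorem, $\|F\|_*^2=\|Q\|_0^2+|S|^2$ defines an equivalent norm on $\cH_0$. Since $\mathsf L(G_0)$ is invertible, the RKHS of $\kS$ is $UZ\cH_0$, with $\|UZQ\|_{\kS}=\|Q\|_0$. As $U$ is finite and nonzero at each $z_j$, this is the stated subspace of $U\cH_0$. Since $U$ has no zeros in the closed annulus, $U\cH_0$ contains the stated rational functions.

The RKHS of $\kB$ is $\Pi_c(UZ\cH_0)+\Pi_a(UZ\cH_0)$. Let $D$ be the monic polynomial whose roots are the poles of $U$ in $\A$. Then $UD$ is an invertible multiplier of $\cH_0$, and division by $D$ as in \eqref{eq:div} gives
\[
U\cH_0=D^{-1}\cH_0=\cH_0+\{S/D:\deg S<\deg D\}.
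\]
A partial fraction $(z-\zeta)^{-l}$ is supported in $t\ge1$ if $|\zeta|<1$, and in $t\le0$ if $|\zeta|>1$. So $U\cH_0$ is invariant under $\Pi_c$ and $\Pi_a$, and it contains $\cH_{\kB}$.

Conversely, let $f\in U\cH_0$. By Hermite interpolation, $f$ can be moved into $UZ\cH_0$ by adding a term $zS(z)$ with $\deg S<m$. This does not change $\Pi_cf$, so $\Pi_cf\in\cH_{\kB}$. Adding a term $z^{-m}S(z)$ instead gives $\Pi_af\in\cH_{\kB}$.

Finally, with $\mathsf L=\mathsf L(G_0)$,
\[
\Pi_c\kS\Pi_a=(\Pi_c\mathsf L\Pi_a)\mathbf b^2\mathsf L^*\Pi_a+\Pi_c\mathsf L\mathbf b^2(\Pi_a\mathsf L\Pi_c)^* .
\]
By Kronecker's theorem, the ranks of the two Hankel operators in parentheses add up to the McMillan degree. \qed

\medskip
We will also use the auxiliary kernel
\[
k^+=\kS+\sum_{i=0}^{m-1}(z^iU)\otimes(z^iU).
\]
Its RKHS is $U\cH_0$, with norm $\|UF\|_+=\|F\|_*$. By the closed graph theorem and Proposition~\ref{pr:space},
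\begin{equation}\label{eq:plus}
c\,k^+\preceq\kB\preceq Ck^+,\qquad k^+-\kB\text{ has finite rank}.
\end{equation}

\subsection{Risk Formulas}

Let $k$ be any exponentially stable kernel. Define $A$ on $\cH_k$ by $\langle f,Af'\rangle_k=\langle f,f'\rangle_\Phi$. It is injective, and its eigenvalues $\mu_1\ge\mu_2\ge\cdots$ are the nonzero eigenvalues of $\mathsf L(\Phi)^{1/2}k\,\mathsf L(\Phi)^{1/2}$. They decay at least geometrically, because $|f(t)|\le C\rho^{|t|}\|f\|_k$. Put
\[
M=N/\gamma,\qquad X=MA(I+MA)^{-1},\qquad d_k(M)=\tr X=O(\log(2+M)).
\]
Let $\bar g$ be the estimate from noise-free data. The risk is the sum of the squared bias $\|g^0-\bar g\|_\Phi^2$ and the variance $\E\|\hat g-\bar g\|_\Phi^2$. Define also
\[
J_M(f)=M\|g^0-f\|_\Phi^2+\|f\|_k^2,\qquad V(M)=\min_{f\in\cH_k}J_M(f).
\]

\begin{Lemma}\label{le:risk}
Fix $\nu>0$. The following hold as $N\to\infty$, uniformly in $\gamma\ge N^{-\nu}$.
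\begin{enumerate}
\item[(a)] The variance is $(\sigma^2/N)(\tr X^2+o(1))$.
\item[(b)] For $g^0\in\cH_k$, the squared bias is $O(\gamma\|g^0\|_k^2/N)$.
\item[(c)] Let $\gamma=\sigma^2$ and $k'\preceq Ck$. Let $\Theta\ge0$ be the bounded operator on $\cH_k$ with $k'(t,s)=\langle\Theta k(\cdot,t),k(\cdot,s)\rangle_k$. Then
\[
M\cR_N(k\,|\,k')=d_k(M)+\tr[X(I-X)(\Theta-I)]+o(1).
\]
The trace tends to zero if $k'-k$ has finite rank.
\item[(d)] For fixed $g^0\in\cH_{\kB}$, we have $J_M(\bar g)\le(1+o(1))V(M)+o(1)$.
\end{enumerate}
\end{Lemma}

\begin{proof}
By \eqref{eq:input}, $\big||\Psi f|^2-N\|f\|_\Phi^2\big|\le CN^{1-\alpha}\big(\sum_i(1+|i|)|f(i)|\big)^2$. Split the sum at $|i|=n$, where $n=O(\log N)$ and $\rho^{2n}\le N^{-1-\nu}$. Use Cauchy--Schwarz for $|i|\le n$ and exponential stability for $|i|>n$. This gives
\begin{equation}\label{eq:key}
\big||\Psi f|^2-N\|f\|_\Phi^2\big|\le\varepsilon_N\big(N\|f\|_\Phi^2+\gamma\|f\|_k^2\big),\qquad\varepsilon_N=O(N^{-\alpha}\log^3N).
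\end{equation}
Let $R=(\gamma I+NA)^{-1/2}$, so that $NRAR=X$ and $\gamma R^2=I-X$. By \eqref{eq:key}, $R\Psi^*\Psi R=X+\Delta$ with $\|\Delta\|\le\varepsilon_N$. Hence $(\gamma I+\Psi^*\Psi)^{-1}=R(I+\Delta)^{-1}R$. The variance is therefore
\[
\frac{\sigma^2}N\tr\big[X(I+\Delta)^{-1}(X+\Delta)(I+\Delta)^{-1}\big],
\]
and (a) follows because $\varepsilon_N\tr X\to0$.

For $g^0\in\cH_k$ we have $g^0-\bar g=\gamma(\gamma I+\Psi^*\Psi)^{-1}g^0$. The squared bias is thus $M^{-1}\langle g^0,Yg^0\rangle_k$, where
\[
Y=(I-X)^{1/2}(I+\Delta)^{-1}X(I+\Delta)^{-1}(I-X)^{1/2}.
\]
This proves (b), and shows that $Y-X(I-X)$ tends to zero in trace norm.

In (c), write $k'=\sum_if_i\otimes f_i$, where $f_i=\Theta^{1/2}e_i$ and $(e_i)$ is an orthonormal basis of $\cH_k$. The bias is linear in $g^0$, so its mean square is $M^{-1}\sum_i\langle f_i,Yf_i\rangle_k=M^{-1}\tr(Y\Theta)$. Adding (a) gives the formula. If $k'-k$ has finite rank, so does $\Theta-I$. The trace then tends to zero, since $X(I-X)\to0$ strongly.

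For (d), note that $\bar g$ minimizes $\tilde J(f)=\gamma^{-1}|\Psi(g^0-f)|^2+\|f\|_k^2$. Apply \eqref{eq:key} with the kernel $\kB$ to $g^0-f$, and use $\|f\|_{\kB}^2\le2\|f\|_k^2$. We get $|\tilde J(f)-J_M(f)|\le C\varepsilon_N(J_M(f)+1)$ for all $f\in\cH_k$, which implies (d).
\end{proof}

By part (c), any such kernel with a coupling of finite rank satisfies
\begin{equation}\label{eq:dof}
\Gamma_N(k)=d_{\kB}(M)-d_k(M)+o(1),\qquad M=N/\sigma^2 .
\end{equation}

\subsection{Proof of Theorem \ref{th:gain}}

For compact operators of infinite rank, write $T\approx T'$ if their singular values satisfy $s_n(T)/s_n(T')\to1$. Equivalently, for every $\epsilon>0$ and all small $x$, each operator has at least as many singular values above $(1-\epsilon)x$ as the other has above $x$. The relation is therefore preserved by direct sums.

\begin{Lemma}\label{le:krein}
Let $T$ be compact and injective with dense range, and let $W,W'$ be bounded and invertible. If $WW^*-W'W'^*$ is compact, then $TW\approx TW'$. If $W^*W-W'^*W'$ is compact, then $WT\approx W'T$.
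\end{Lemma}

\begin{proof}
The second claim follows from the first by taking adjoints. In the first, we may replace $T$ by $TW'$ and assume $W'=I$. Let $\mathcal L_n$ be the closed span of the right singular vectors of $T$ with index at least $n$. The compression of the compact operator $(WW^*)^{-1}-I$ to $\mathcal L_n$ has norm $o(1)$. By the min-max principle,
\[
s_n(TW)\le\sup_{0\ne x\in\mathcal L_n}\|Tx\|/\|W^{-1}x\|\le(1+o(1))s_n(T).
\]
Exchanging the roles of $T$ and $TW$ gives the reverse inequality.
\end{proof}

\begin{Lemma}\label{le:parf}
Let $w,w'$ be continuous, even and positive, and let $\mathsf D=\operatorname{diag}(r^n)_{n\ge0}$ with $0<r<1$. Then $\mathsf T(w)^{1/2}\mathsf D\,\mathsf T(w')^{1/2}\approx(\cG(w)\cG(w'))^{1/2}\,\mathsf D$.
\end{Lemma}

\begin{proof}
Changing $w$ and $w'$ by factors in $[1-\epsilon,1+\epsilon]$ changes each singular value by a factor $1+O(\epsilon)$. By uniform approximation and the Fej\'er--Riesz theorem, we may thus assume $w=|p_1|^2$ and $w'=|p_2|^2$, where $p_1,p_2$ are real polynomials with no zeros in the closed unit disc.

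Let $\mathsf S$ be the unilateral shift, so that $\mathsf D\mathsf S=r\mathsf S\mathsf D$. For any such polynomial $p$, the operator $p(\mathsf S)$ is invertible, and both $p(\mathsf S)^*p(\mathsf S)$ and $p(\mathsf S)p(\mathsf S)^*$ equal $\mathsf T(|p|^2)$ up to finite rank. By Lemma~\ref{le:krein},
\[
\mathsf T(w)^{1/2}\mathsf D\,\mathsf T(w')^{1/2}\approx p_1(\mathsf S)\mathsf Dp_2(\mathsf S)=p(\mathsf S)\mathsf D,\qquad p(x)=p_1(x)p_2(rx).
\]
By the same lemma,
\[
p(\mathsf S)\mathsf D\approx p(\mathsf S)^*\mathsf D=(p(r\mathsf S)\mathsf D)^*\approx p(r\mathsf S)\mathsf D.
\]
Iterating gives $p(\mathsf S)\mathsf D\approx p(r^j\mathsf S)\mathsf D$ for every $j$. Since $p(r^j\mathsf S)\to p(0)I$ in norm, we conclude that $p(\mathsf S)\mathsf D\approx|p(0)|\mathsf D$. Jensen's formula gives $p(0)^2=\cG(w)\cG(w')$.
\end{proof}

For both $\kS$ and $k^+$, the $\mu_n$ are the squared singular values of an operator $\mathsf L(w)^{1/2}\mathbf b\,\mathsf C^{1/2}$. For $\kS$, take $w=\Phi|UZ|^2$ and $\mathsf C=I$. For $k^+$, take $w=\Phi|U|^2$ and
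\[
\mathsf C=\mathbf b^{-1}\Big[\mathsf L(Z)\mathbf b^2\mathsf L(Z)^*+\sum_{i=0}^{m-1}z^i\otimes z^i\Big]\mathbf b^{-1}.
\]
This $\mathsf C$ is bounded and invertible, because $\|\cdot\|_*$ and $\|\cdot\|_0$ are equivalent. Up to finitely many entries, the band matrix $\mathbf b^{-1}\mathsf L(Z)\mathbf b$ is Toeplitz with symbol $Z(r_ce^{i\omega})$ on $t\ge0$ and with symbol $Z(r_ae^{i\omega})$ on $t<0$. Hence, up to finite rank, $\mathsf C=\mathsf T(w_c)\oplus\mathsf T(w_a)$, where $w_\bullet=|Z(r_\bullet e^{i\omega})|^2$ for $k^+$ and $w_\bullet=1$ for $\kS$.

The operator $\mathsf L(w)-\mathsf T(w)\oplus\mathsf T(w)$ is compact, since $w$ is continuous. Replacing $\sigma_0$ by $\sigma_c$ multiplies $\mathbf b$ by an invertible rank-one perturbation of $I$. Lemmas~\ref{le:krein} and~\ref{le:parf} now show that the $\mu_n$ are asymptotic to the decreasing rearrangement of
\begin{equation}\label{eq:eig}
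\{\cG(w)\cG(w_c)\sigma_c^2\lambda_c^n\}_{n\ge0}\ \cup\ \{\cG(w)\cG(w_a)\sigma_a^2\lambda_a^n\}_{n\ge1}.
\end{equation}
For $\kS$, the two prefactors are $x_c$ and $x_a$. Jensen's formula gives $\cG(|Z(re^{i\omega})|^2)=\prod_j\max(r,|z_j|)^2$, so for $k^+$ they are $x_c\xi_c$ and $x_a\xi_a$.

The eigenvalues for $\kB$ are asymptotic to those for $k^+$. Indeed, let $T$ be the inclusion of $\cH_{k^+}$ in $(\ell_2,\|\cdot\|_\Phi)$, and let $\Theta$ represent $\kB$ on $\cH_{k^+}$ as in Lemma~\ref{le:risk}(c). The two sequences are $s_n(T\Theta^{1/2})^2$ and $s_n(T)^2$. By \eqref{eq:plus}, $\Theta$ is invertible and $\Theta-I$ has finite rank, so Lemma~\ref{le:krein} applies.

For all three kernels, \eqref{eq:eig} implies
\begin{equation}\label{eq:der}
\frac{d\,d_k(M)}{d\log M}=\tr X(I-X)=\sum_n\frac{M\mu_n}{(1+M\mu_n)^2}\le C .
\end{equation}
Replacing $\mu_n$ by the asymptotic sequence $\mu_n'$ in \eqref{eq:eig} changes $d_k(M)$ by at most $C\sum_n|\mu_n'/\mu_n-1|\,M\mu_n/(1+M\mu_n)^2$. This tends to zero as $M\to\infty$, because each summand in \eqref{eq:der} tends to zero and their sum is bounded.

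It remains to sum over a geometric progression. Let $L=\log(1/\lambda)$, and let $\Lambda$ be a standard logistic variable, with characteristic function $\pi s/\sinh(\pi s)$. Using the Fourier series $\lfloor y\rfloor+1=y+\frac12+\sum_{l\ge1}\sin(2\pi ly)/(\pi l)$, we obtain, as $x\to\infty$,
\[
\sum_{n\ge0}\frac{x\lambda^n}{1+x\lambda^n}=\E\,\#\{n\ge0:nL\le\log x+\Lambda\}=\frac{\log x}L+\frac12+\psi_\lambda(x)+o(1).
\]
Consequently, for each of the three kernels $k$,
\begin{equation}\label{eq:dlog}
d_k(M)=\kappa\log M+O(1)\quad(M\ge1),\qquad\text{and}\qquad d_{\kB}(M)-d_{k^+}(M)\to0 .
\end{equation}
Together with Lemma~\ref{le:risk}(c), this gives the two risks in the theorem. Formula \eqref{eq:gain} follows from \eqref{eq:dof}, from $\psi_\lambda(\lambda x)=\psi_\lambda(x)$, and from the identity
\[
\frac{\log\xi_c}{\log(1/\lambda_c)}+\frac{\log\xi_a}{\log(1/\lambda_a)}=\sum_j\tau(z_j).
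\]
The last assertions hold because $\psi_\lambda$ is periodic in $\log x$ with mean zero, and $\xi_c=\xi_a=1$ when $m=0$. \qed

\subsection{Proof of Theorem \ref{th:loss}}

By Lemma~\ref{le:risk}(a), \eqref{eq:der} and \eqref{eq:dlog}, the variance for either kernel is
\begin{equation}\label{eq:var}
(\sigma^2/N)(\kappa\log M+O(1)),\qquad 1\le M\le N^{1+\nu}.
\end{equation}
Part (a) now follows from Lemma~\ref{le:risk}(b) and Proposition~\ref{pr:space}. Assume henceforth that some zero is false. Take $k=\kS$ and put
\[
\varrho(M)=\sum_{\zeta\ \mathrm{false}}M^{\tau(\zeta)}(\log M)^{2\ell_\zeta-2}.
\]

\emph{Step 1: $V(M)\asymp\varrho(M)$ for large $M$.} Write $G=UF_0$ with $F_0\in\cH_0$. The elements of $\cH_k$ are the functions $f=U(F_0-E)$, where $E\in\cH_0$ and $E\equiv F_0$ modulo $Z$. Moreover, $\|g^0-f\|_\Phi\asymp\|E\|_2$ and $\|f\|_k\asymp\|F_0-E\|_0$. Hence
\[
1+V(M)\asymp1+\min_{E\equiv F_0}[E]_M^2,\qquad [E]_M^2=\sum_t\big(M+b^{-2}(t)\big)e(t)^2 .
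\]
For $\zeta\in\A$, let $n=n_\zeta$ be an integer nearest to $\log M/\log(1/\lambda_c)$ if $|\zeta|<1$, and to $-\log M/\log(1/\lambda_a)$ if $|\zeta|>1$. Then $b^{-2}(n)\asymp M$ and $|\zeta|^{2n}\asymp M^{\tau(\zeta)-1}$. For each integer $l\ge0$, Cauchy--Schwarz gives
\begin{equation}\label{eq:eval}
\big|(z\partial_z)^l[z^nE](\zeta)\big|^2\le[E]_M^2\sum_t\frac{|n-t|^{2l}|\zeta|^{2(n-t)}}{M+b^{-2}(t)}\le\frac CM[E]_M^2 .
\end{equation}
For $|\zeta|<1$, the last inequality uses the term $M$ of the denominator when $t\le n$, and the bound $b^2(t)\le C\lambda_c^{t-n}/M$ together with $\lambda_c<|\zeta|^2$ when $t>n$. The case $|\zeta|>1$ is symmetric. The constant is locally uniform in $\zeta$ off the unit circle.

Let $\zeta$ be a false zero of multiplicity $m_\zeta$, and take $l=m_\zeta-1$. If $E\equiv F_0$, the derivative in \eqref{eq:eval} equals $\zeta^n[(n+z\partial_z)^lF_0](\zeta)$. Since $F_0$ vanishes at $\zeta$ to order exactly $m_\zeta-\ell_\zeta$, its modulus is $\asymp|\zeta|^n|n|^{\ell_\zeta-1}$. Thus $[E]_M^2\ge c\varrho(M)$.

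For the reverse bound, let $S_\zeta$ be the polynomial of degree less than $m$ that is congruent to $z^{n_\zeta}F_0$ modulo $(z-\zeta)^{m_\zeta}$ and divisible by $Z/(z-\zeta)^{m_\zeta}$. Its coefficients are $O(|\zeta|^{n_\zeta}|n_\zeta|^{\ell_\zeta-1})$. Let $E$ be the coefficientwise real part of $\sum_{\zeta\ \mathrm{false}}z^{-n_\zeta}S_\zeta$. Then $E\equiv F_0$ modulo $Z$. Each summand is supported within distance $m$ of $n_\zeta$, so $[E]_M^2\le C\varrho(M)$.

\emph{Step 2: the bias.} Let $B=\|g^0-\bar g\|_\Phi^2$. For large $N$ and any $M'>0$, Lemma~\ref{le:risk}(d) gives
\[
MB\le2V(M)+1,\qquad V(M')\le J_{M'}(\bar g)\le M'B+2V(M)+1 .
\]
Fix $M_0>1$ beyond which Step 1 holds, and put $\bar M=\max(M,M_0)$. The ratio $\varrho(c_1\bar M)/\varrho(\bar M)$ tends to infinity with $c_1$, uniformly in $\bar M$. Taking $M'=c_1\bar M$ with a large constant $c_1$, and using $V(M)\le V(\bar M)$, we obtain
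\begin{equation}\label{eq:bias}
B\ge c\varrho(\bar M)/\bar M,\qquad\text{and}\qquad B\le C\varrho(M)/M\quad\text{if }M\ge M_0 .
\end{equation}

For fixed $\gamma$, the bias dominates \eqref{eq:var}, which proves (b). For (c), fix a small $\epsilon>0$. The choice $M=N^{(1+\epsilon)/(1-\tau^*)}$ is admissible and gives $B=o(1/N)$, so \eqref{eq:var} yields the upper bound within a factor $1+\epsilon$. If $M\le N^{(1-\epsilon)/(1-\tau^*)}$, then $B\ge cN^{-1+\epsilon}$ by \eqref{eq:bias}. For all larger admissible $M$, \eqref{eq:var} yields the lower bound within a factor $1-\epsilon$. Let $\epsilon\to0$. \qed

\subsection{Proof of Theorem \ref{th:adapt}}

Let $M=N/\sigma^2$. Constants that multiply $\delta$ depend only on $G_0,b,\Phi$. The other constants may also depend on $\varpi$, $\sigma$ and the input.

\emph{Step 1: division by $Z_\theta$.} The map $(Q,S)\mapsto Z_\theta Q+S$, from $\cH_0\oplus\R^m$ to $(\cH_0,\|\cdot\|_*)$, is affine in $\theta$ and unitary at $\theta=0$. For $|\theta|\le2\delta_0$ with $\delta_0$ small, it has an inverse $F\mapsto(Q_\theta F,S_\theta F)$ that is smooth in $\theta$. For $|\theta|\le\delta$,
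\begin{equation}\label{eq:near}
\|Z_\theta Q\|_*\le(1+C\delta)\|Q\|_0,\qquad\|Q_\theta F\|_0\le(1+C\delta)\|F\|_* .
\end{equation}
Let $\mathcal C$ be the union of the boundaries of small disjoint closed discs around the distinct $z_j$, contained in $\A$ and avoiding the unit circle. Put $|F|_{\mathcal C}=\max_{\mathcal C}|F|$. For small $\delta_0$, all roots of $Z_\theta$ lie in these discs and $|Z_\theta|\ge c$ on $\mathcal C$. Hermite's formula
\[
(S_\theta F)(z)=\frac1{2\pi i}\oint_{\mathcal C}\frac{F(x)}{Z_\theta(x)}\,\frac{Z_\theta(x)-Z_\theta(z)}{x-z}\,dx,
\]
the identity $Q_\theta F=(F-S_\theta F)/Z_\theta$, and \eqref{eq:eval} with $l=0$ give
\begin{equation}\label{eq:small}
|S_\theta F|+|\nabla_\theta S_\theta F|+|Q_\theta F|_{\mathcal C}\le C|F|_{\mathcal C},\qquad|F|_{\mathcal C}\le CN^{-\tau_0/2}[F]_M,
\end{equation}
where $\tau_0=\min_{\mathcal C}\tau>0$. We also have $|F|_{\mathcal C}\le C\|F\|_0$.

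\emph{Step 2: the risk of $\kB$.} By \eqref{eq:near}, $\bar k\preceq(1+C\delta)k^+$. Lemma~\ref{le:risk}(c), together with \eqref{eq:plus}, \eqref{eq:der} and \eqref{eq:dlog}, gives
\[
M\cR_N(\kB\,|\,\bar k)\le d_{k^+}(M)+C\delta+o(1).
\]
It remains to prove that, uniformly over all estimators,
\begin{equation}\label{eq:goal}
M\,\E\|\hat g-g^0\|_\Phi^2\ge d_{k^+}(M)-C\delta-o(1).
\end{equation}

\emph{Step 3: reduction to finite dimension.} Let $g'$ be \eqref{eq:hier} with $h(t)$ set to zero for $|t|>n$. By \eqref{eq:input}, we can choose $n=O(\log N)$ so that each of
\[
\sum_{|t|>n}b^2(t),\qquad\E\|g^0-g'\|_\Phi^2,\qquad\E|\Psi(g^0-g')|^2
\]
is $O(N^{-10})$. Projecting $\hat g$ onto the ball $\|\cdot\|_\Phi\le N$ increases its risk by at most $4\E[\|g^0\|_\Phi^2;\|g^0\|_\Phi>N]=O(N^{-2})$. Given $(\theta,h)$, the laws of the data generated by $g^0$ and by $g'$ are within total variation distance $|\Psi(g^0-g')|/\sigma$. For the projected estimator, replacing $g^0$ by $g'$ in both the data and the loss therefore changes the risk by $O(N^{-3})$.

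We may thus assume that $\hat g$ is bounded and that $h$ is supported in $|t|\le n$. The parameter $x=(\theta,h)$ is now finite-dimensional, and we give it the norm $(|\theta|^2+\|h\|_0^2)^{1/2}$. We have $G=UF(x)$, where
\[
F(x)=Z_\theta H\in\mathcal W=\operatorname{span}\{z^i:-n\le i\le n+m\}.
\]

\emph{Step 4: vector fields and their scores.} Identify $\R^m$ with the polynomials of degree less than $m$. Let $\Xi(x)$ be the matrix of the map $\dot\theta\mapsto S_\theta(\dot\theta H)$, that is, of multiplication by $H$ modulo $Z_\theta$. Its determinant is the product of the values of $H$ at the roots of $Z_\theta$. Given $\theta$, the real part of each value is Gaussian with variance at least $\sigma_0^2$. Hence
\[
\Pr(|\det\Xi|\le2\eta)=O(\eta^{1/m}),\qquad\text{where we take }\eta=N^{-\tau_0/8}.
\]
Let $\chi:\R\to[0,1]$ be smooth, equal to $0$ on $[-1,1]$ and to $1$ outside $[-2,2]$. Let $\varphi$ be the Gaussian density of $h$, and define the probability density
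\[
\pi(x)=c_N^{-1}\varpi(\theta)^2\varphi(h)\,\chi(\det\Xi/\eta)^2,\qquad c_N=1-O(\eta^{1/m}).
\]
The risk is at least $c_N$ times the risk under the prior $\pi$.

For $E\in\mathcal W$, define a vector field $W_E=(\dot\theta,\dot H)$ on $\{\det\Xi\ne0\}$ by
\[
\dot\theta=\Xi^{-1}S_\theta E,\qquad\dot H=Q_\theta(E-\dot\theta H).
\]
Since $Z_\theta(0)\neq0$, the sequence $\dot H$ is supported in $|t|\le n$. Since $S_\theta(E-\dot\theta H)=0$, the derivative of $F(x)$ along $W_E$ is $Z_\theta\dot H+\dot\theta H=E$.

We estimate the score $\varsigma_E=\operatorname{div}(\pi W_E)/\pi$. Write $W_E=(0,Q_\theta E)+W'$, where $W'=(\dot\theta,-Q_\theta(\dot\theta H))$. The first field has zero divergence, so
\begin{equation}\label{eq:score}
\varsigma_E=-\langle H,Q_\theta E\rangle_0+\Big\{\langle H,Q_\theta(\dot\theta H)\rangle_0+\operatorname{div}W'+\frac{2\nabla\varpi\cdot\dot\theta}{\varpi}+\frac{2\chi'}{\eta\chi}\,\partial_{W_E}\det\Xi\Big\}.
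\end{equation}
In the following bounds, $\mathcal P$ denotes a quantity of the form $C(1+\|H\|_0)^C$. By \eqref{eq:small}, $\Xi$ and its first derivatives are at most $\mathcal P$. On the support of $\pi$, Cramer's rule gives $\|\Xi^{-1}\|\le\mathcal P/\eta$. Using \eqref{eq:small} again, we find there that
\[
\|W'\|\le\mathcal P\eta^{-1}|E|_{\mathcal C},\qquad|\operatorname{div}W'|\le n\mathcal P\eta^{-2}|E|_{\mathcal C},
\]
where the factor $n$ accounts for the dimension. The derivative of $\Xi$ along $(0,Q_\theta E)$ is multiplication by $Q_\theta E$ modulo $Z_\theta$, whose norm is at most $C|Q_\theta E|_{\mathcal C}\le C|E|_{\mathcal C}$. Hence $|\partial_{W_E}\det\Xi|\le\mathcal P\eta^{-1}|E|_{\mathcal C}$.

When the braces in \eqref{eq:score} are squared and integrated against $\pi$, the denominators $\varpi$ and $\chi$ cancel. Each moment of $\|H\|_0$ under $\varphi$ grows polynomially in $n$. The $L^2(\pi)$ norm of the braces is therefore at most
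\[
Cn^C\eta^{-2}|E|_{\mathcal C}\le Cn^CN^{-\tau_0/4}[E]_M .
\]
By \eqref{eq:near}, the first term of \eqref{eq:score} has $L^2(\pi)$ norm at most $c_N^{-1/2}(1+C\delta)\|E\|_*$.

\emph{Step 5: the lower bound.} Let $v=y-\Psi UF(x)$ be the noise vector, and put $\Sigma_E=\varsigma_E+\sigma^{-2}v^T\Psi UE$. This is the score along $W_E$ of the joint density of $(x,y)$. The field $\pi W_E$ is $C^1$, has compact support in $\theta$, and has Gaussian decay in $h$. Integration by parts in $x$ thus gives
\begin{equation}\label{eq:ibp}
\E_\pi\big[\langle\hat g-g^0,UE\rangle_\Phi\,\Sigma_E\big]=\|UE\|_\Phi^2 .
\end{equation}
The two terms of $\Sigma_E$ are uncorrelated, and $[E]_M^2\asymp M\|UE\|_\Phi^2+\|UE\|_+^2$. Step 4 and \eqref{eq:key} therefore give, uniformly in $E\in\mathcal W$,
\begin{equation}\label{eq:info}
\E_\pi\Sigma_E^2\le(1+O(N^{-c}))\big(c_\delta\|UE\|_+^2+M\|UE\|_\Phi^2\big),\qquad c_\delta=(1+C\delta)^2 .
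\end{equation}
Choose a basis $(UE_i)$ of $U\mathcal W$ that is orthonormal for $\|\cdot\|_+$ and orthogonal for $\|\cdot\|_\Phi$, with $\mu_i'=\|UE_i\|_\Phi^2$ decreasing. Apply Cauchy--Schwarz to \eqref{eq:ibp} for each $E_i$, and then use Bessel's inequality and \eqref{eq:info}:
\[
M\,\E_\pi\|\hat g-g^0\|_\Phi^2\ge\sum_i\frac{M\mu_i'}{\E_\pi\Sigma_{E_i}^2}\ge(1-O(N^{-c}))\sum_i\frac{M\mu_i'}{c_\delta+M\mu_i'} .
\]
Let $\mu_i$ be the eigenvalues for $k^+$. By the min-max principle, $\mu_i'\le\mu_i$. The orthogonal complement of $U\mathcal W$ in $\cH_{k^+}$ has the orthonormal basis $b(t)z^{-t}G_0$, $|t|>n$, so $\sum\mu_i-\sum\mu_i'=O(N^{-10})$. The last sum in the display is thus $d_{k^+}(M/c_\delta)-o(1)$, which is at least $d_{k^+}(M)-C\delta-o(1)$ by \eqref{eq:der}. Since $d_{k^+}(M)=O(\log N)$, the factors $c_N$ and $1-O(N^{-c})$ cost only $o(1)$. This proves \eqref{eq:goal}. \qed

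\subsection{Proof of Theorem \ref{th:general}}

The bound for $\kB$ follows from Lemma~\ref{le:risk}(a) and (b). Let $K$ and $K_B$ be $k$ and $\kB$ multiplied on both sides by $\mathsf L(\Phi)^{1/2}$. The derivative of $\log\det(I+MK)$ with respect to $\log M$ is $d_k(M)$, and the derivative of $d_k(M)$ with respect to $\log M$ lies between $0$ and $d_k(M)$. The same holds for $\kB$. Comparing the sum that defines $\bar\Gamma(k)$ with an integral, and using \eqref{eq:dof}, we get for $p\beta<\vartheta<\bar\Gamma(k)$ and large $M$
\[
M^{\vartheta}\le\frac{\det(I+MK_B)}{\det(I+MK)}=\det\big(I+R_M(K_B-K)R_M\big),\qquad R_M=(K+M^{-1}I)^{-1/2}.
\]
The operator $\kB-k$ has zero diagonal blocks and an off-diagonal block of rank at most $p$, so it has at most $p$ positive eigenvalues. By congruence, the same is true of $R_M(K_B-K)R_M$. The eigenvalues of the latter lie in $(-1,\|R_MK_BR_M\|]$. Hence
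\[
\|R_MK_BR_M\|\ge M^{\vartheta/p}-1 .
\]
The ridge regression identity gives $V(M)=\|R_M\mathsf L(\Phi)^{1/2}g^0\|_2^2$, whose supremum over the unit ball of $\cH_{\kB}$ is $\|R_MK_BR_M\|$. By the uniform boundedness principle, there is $g^0\in\cH_{\kB}$ for which $V(M)/M^\beta$ is unbounded along $M=2^j/\sigma^2$.

Suppose that the risk of $k$ at this $g^0$ were $O(N^{\beta-1})$. Lemma~\ref{le:risk}(d) would give
\[
V(2M)\le J_M(\bar g)+M\|g^0-\bar g\|_\Phi^2\le(1+o(1))V(M)+O(M^\beta).
\]
Since $\beta>0$, this makes $V(M)/M^\beta$ bounded along $M=2^j/\sigma^2$, a contradiction.

For sharpness, choose $r\in(r_c,1)$ at which \eqref{eq:tau} takes the prescribed value $\tau$, and let $G_0(z)=1-r^pz^{-p}$. It has McMillan degree $p$ and $p$ simple zeros of modulus $r$. The claim follows from Proposition~\ref{pr:space} and Theorems~\ref{th:gain} and~\ref{th:loss}. \qed

\end{document}
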